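# The Covering Network Problem on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covering path visits stops that put every point of a region within walking distance $k$ of a stop. Zeng, Chopra and Smilowitz determined the trade-off between its length and its stop count in the $l_1$ metric. We ask what is gained if the route may branch. For connected networks of $J$ lines on a large rectangle, we determine the asymptotically exact trade-off among length, stop count and $J$. Only one kind of branch is ever needed: a rib of length $2k$ that crosses the main line halfway between two stops. Branching gains nothing until the length per stop exceeds $2k/3$. At the minimum stop count it saves one third of the length. For linear costs, a single line is within a factor $9/8$ of the best network, and this factor is attained. The lower bound rests on a sharp inequality between the area of a union of diamonds and the length of a rectilinear Steiner tree on their centers.

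**Keywords:** covering path problem; rectilinear Steiner tree; grid optimization; transit network design

## 1 Introduction

A transit planner pays for route length and for stops, and must keep every resident close to a stop. Zeng, Chopra and Smilowitz [12] studied this problem for one bus on a street grid. They showed that a path of length $L$ with $T>1$ stops can cover a region of area $N$ only if

$$
N-2k^2\le (T-1)\,f\Big(\frac{L}{T-1}\Big),\qquad
f(d)=\begin{cases} d(2k-d/2), & 0\le d\le 2k,\\ 2k^2, & d>2k.\end{cases}\tag{1}
$$

They also showed that "up-and-down" paths attain (1) asymptotically when stops may be placed anywhere.

Many systems need their stops to be connected, but not by a single path. Examples are a bus line with feeders, and a pipe or cable network laid under the streets. Inequality (1) fails for such systems, because lines can meet at points that are not stops. This paper asks when branching pays, how much it saves, and what the branches should look like.

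All distances are $l_1$ distances. We write $B(z)$ for the closed diamond of radius $k$ centered at $z$, $|X|$ for the area of a region $X$, and $x_+=\max\{x,0\}$. For a finite set $S$, let $A(S)=|\bigcup_{z\in S}B(z)|$.

**Definition 1 (Covering network).** A *line* is a path made of finitely many axis-parallel segments. A *network* consists of $J$ lines with connected union, together with a set $S$ of $T$ *stops* on these lines. Its *length* $L$ is the sum of the lengths of its lines. It *covers* a region if the diamonds $B(z)$, $z\in S$, cover that region.

**CNPG (Covering Network Problem on a Grid).** Given $k$ and a rectangular grid, determine the triples $(L,T,J)$ attainable by covering networks, and minimize $\alpha L+\beta T+\gamma J$.

The case $J=1$ is the problem of [12]. When $J$ is unrestricted, every rectilinear Steiner tree is allowed.

We show that an asymptotically optimal network needs only two patterns. One is the up-and-down path. The other is a *fishbone*, in which parallel trunks $3k$ apart are crossed by ribs of length $2k$ at intervals of $2k$. The main work is to show that no other tree does better.

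Section 2 discusses earlier work, and Section 3 fixes the settings and tools. Section 4 solves the problem with unrestricted stop locations. Section 5 treats stops at intersections, and Section 6 concludes.

## 2 Literature Review

Our problem lies between work on covering routes and work on shortest rectilinear networks.

### 2.1 Covering routes and backbone networks

The closest work is [12], from which we take the function $f$, the up-and-down path, and the idea of counting newly covered area along the route. The same authors extended their bounds to non-rectangular regions [13]. Fan [6] recovered their constant as the dense limit of covering routes for random demand. Fekete, Mitchell and Schmidt [7] gave hardness and approximation results for tours that pay for length and for scan points. Each of these models connects the stops of a route by one path or tour.

In continuous facility location, Carlsson and Jia [4] combined fixed, backbone and access costs and identified two asymptotically optimal configurations. In [3] they compared several backbone topologies in Euclidean space, including Steiner trees. Chen and Xie [5] proved that hexagonal layouts are asymptotically optimal for Euclidean location-routing with a tour.

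Branching is also allowed in the maximum distance problem [1] and in connected domination of grids [8]. There every point or vertex of the network provides coverage, so stop count is not a separate objective.

### 2.2 Rectilinear Steiner trees

Hwang [9] described the structure of shortest rectilinear networks and proved that they are at least $2/3$ as long as minimum spanning trees. Accounts appear in [2, 10, 11].

The proof of (1) applies to spanning trees of the stops. Hwang's ratio therefore bounds the area per stop of any network by $f(3d/2)$, where $d=L/(T-1)$. The area swept by a moving diamond gives a second bound, $2kd$. These bounds are not sharp at intermediate values of $d$. At $d=2k/3$ the better one is $4k^2/3$, whereas the true value is $10k^2/9$.

Our contribution is the sharp bound for every length, stop count and number of lines. To our knowledge, this trade-off has not been studied before.

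## 3 Characterizing CNPG Problem Settings

### 3.1 Stop locations and coverage regions

Let $D=[0,n]\times[0,m]$, where $m\ge n\ge k$ and $m,n$ are integers, and let $N=mn$. Let $D_{int}$ be the set of integer points of $D$, and let $D_{edge}$ be the union of its unit grid edges.

Propositions 1–3 of [12] depend only on the stop set, so they apply to networks. They state that if stops in $D_{int}$ cover $D_{edge}$, then $k$ may be rounded down to an integer or half-integer. For integer $k$, covering $D_{edge}$ is equivalent to covering $D$. For half-integer $k$, it is equivalent to covering $D_{int}$ with radius $k-\frac12$. We therefore study the three settings of Table 1, named after their counterparts in [12]. In the last two, lines follow grid edges.

| Setting | Stops | Coverage region | Radius |
|---|---|---|---|
| RC-CNPG | $D$ | $D$ | $k>0$ |
| C-CNPG | $D_{int}$ | $D$ | $k=1,2,\dots$ |
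| D-CNPG | $D_{int}$ | $D_{edge}$ | $k=\frac32,\frac52,\dots$ |

*Table 1: Problem settings.*

### 3.2 Decomposing a network

**Definition 2 (Comb).** A *comb* has a horizontal *spine* $[-\ell,0]\times\{0\}$ and stops $(x_i,b_i)$ with $-\ell\le x_i\le0$. Each stop is joined to the spine by a vertical *leg* of length $|b_i|\ge 0$. One stop, the *root*, is $(-\ell,0)$. The length of the comb is $\ell+\sum_i|b_i|$.

A *comb with a spur* is a comb having a stop $U=(0,u)$ with $u>0$, together with one further stop $V=(c,t)$, where $c>0$ and $0\le t\le u$. The stop $V$ is joined horizontally to the leg of $U$, which adds $c$ to the length.

We use Hwang's structure theorem in the following weak form.

**Proposition 1 (Hwang [9]; see also [2, Chapter 3]).** *Every finite set $S$ with at least two points has a shortest connected rectilinear network that is a tree with the following property. Cutting the tree at the points of $S$ leaves pieces each of which, up to a translation and a symmetry of the grid, is a comb or a comb with a spur.*

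In the usual terminology, full components of type (i) and their degenerate forms, including the cross, are combs. Those of type (ii) are combs with a spur.

**Proposition 2.** *Let a tree have $T\ge 2$ marked points, including all its leaves, which represent the stops of $S$. Cut the tree at its marked points, and let $S_i$ be the set of $j_i$ stops in piece $i$. Then*

$$
\sum_i (j_i-1)=T-1,\qquad A(S)-2k^2\le\sum_i\big(A(S_i)-2k^2\big).
$$

*Proof of Proposition 2.* Order the pieces so that each piece after the first shares exactly one stop with the union of the earlier ones. That piece adds $j_i-1$ stops. The diamond of the shared stop has area $2k^2$ and is already covered, so the piece adds at most $A(S_i)-2k^2$ to the area. ∎

## 4 Analysis of the RC-CNPG

We first prove the trade-off constraint. We then construct networks that match it, and use both results to minimize linear costs.

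### 4.1 Trade-off constraint for the RC-CNPG

Consider a cross with four arms of length $k$ and a stop at the end of each arm. Its four diamonds have disjoint interiors. Attached to a network at one of its stops, it adds length $4k$, three stops, one line, and up to $6k^2$ of area. The next theorem says that no network beats a suitable number $s$ of crosses combined with an ordinary path.

**Theorem 1 (Trade-off constraint).** *Suppose a network with stop set $S$ has length at most $L$, at most $T$ stops and at most $J$ lines. Put*

$$
s=\min\Big\{J-1,\ \frac{T-1}{3},\ \Big(\frac{L}{2k}-\frac{T-1}{3}\Big)_+\Big\},\qquad L_0=L-4ks,\qquad T_0=T-1-3s .
$$

*Then*

$$
A(S)-2k^2\ \le\ 6k^2s+T_0\,f(L_0/T_0),\tag{2}
$$

*where the last term is $0$ if $T_0=0$. If the network covers $D$, then (2) holds with $N$ in place of $A(S)$.*

For $J=1$ this gives (1). For unrestricted $J$ and $T>1$ it gives $N-2k^2\le (T-1)\,g\big(\frac{L}{T-1}\big)$, where

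$$
g(d)=\begin{cases} d(2k-d/2), & 0\le d\le 2k/3,\\[2pt] \frac29k^2+\frac43kd, & 2k/3\le d\le 4k/3,\\[2pt] 2k^2, & d\ge 4k/3.\end{cases}\tag{3}
$$

The theorem follows from a family of linear inequalities. For $h\in[0,k]$, let $\nu(h)=\big(h(2k-3h)\big)_+$.

**Lemma 1.** *If a set $S$ of $j\ge2$ points lies on a connected rectilinear network of length at most $L$, then for every $h\in[0,k]$,*

$$
A(S)-2k^2\le 2hL+2(k-h)^2(j-1)+\nu(h)(j-2).\tag{4}
$$

*Proof of Theorem 1.* Assume there are at least two stops, since otherwise (2) is trivial. View the lines as disjoint intervals. Choose a spanning tree of their intersection graph, and for each of its edges identify one pair of points where the two lines meet. This gives an abstract tree of length at most $L$ with at most $2J$ leaves.

Mark one preimage of each stop, and pass to the smallest subtree containing the marks. This does not increase the number of leaves. Cut the subtree at the marks.

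In a tree, the number of leaves minus two equals the sum of $\deg(v)-2$ over the vertices of degree at least three. Applying this to the pieces and to the whole subtree gives $\sum_i(j_i-2)\le 2(J-1)$. Lemma 1 and Proposition 2 now yield

$$
A(S)-2k^2\le 2hL+2(k-h)^2(T-1)+2\nu(h)(J-1).\tag{5}
$$

Let $d=\min\{L_0/T_0,2k\}$, with $d=2k$ if $T_0=0$, and take $h=k-d/2$. We claim that

$$
\nu(h)(J-1)=h(2k-3h)\,s.\tag{6}
$$

If $T_0=0$, then $h=0$ and (6) holds. Otherwise put $s_1=\frac{L}{2k}-\frac{T-1}{3}$, so that $L_0-\frac{2k}{3}T_0=2k(s_1-s)$. There are three cases.

- If $s_1<0$, then $s=0$ and $h>2k/3$, so both sides of (6) vanish.
- If $s=s_1$, then $h=2k/3$, and again both sides vanish.
- If $s<s_1$, then $s=J-1$ and $h<2k/3$, so (6) holds.

By (6) and the identity $8kh+6(k-h)^2+2h(2k-3h)=6k^2$, the right side of (5) equals

$$
6k^2s+2hL_0+2(k-h)^2T_0=6k^2s+T_0f(L_0/T_0).\qquad∎
$$

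To prove Lemma 1, we charge a strip of half-width $h$ to the spine of a comb. Each stop and its leg must then pay for the part of the stop's diamond outside the strip. The difficulty is to close the ends of the strip without spending extra area. The next lemma provides the required shapes, one quadrant at a time.

Scale so that $k=1$. Fix $h\in[\frac23,1]$ and put $a=1-h$, so that $2a\le h$. In the quadrant $\Omega=\{x\ge0,\ y\ge0\}$, define

$$
P_b=\begin{cases}B((0,b))\cap\Omega, & b\le0,\\ \big(B((0,b))\cap\Omega\big)\cup\big([0,h]\times[0,b]\big), & b\ge0,\end{cases}
$$

$$
R_e=\big([0,e]\times[0,h]\big)\cup\{e\le x\le e+h,\ 0\le y\le 1+e-x\}\qquad(e\ge0),
$$

$$
R_*=[0,h]^2\cup\{x\ge h,\ y\ge0,\ x+y\le1\}.
$$

Also define

$$
q(b)=\begin{cases}\frac12(a+b)_+^2, & b\le 0,\\[2pt] a^2+hb-\frac12(a-b)_+^2, & b\ge0.\end{cases}
$$

We will use the identities

$$
|R_0|=\tfrac12(1-a^2),\qquad q(b)+q(-b)=a^2+h|b|.\tag{7}
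$$

**Lemma 2.** *If $R=R_e$ for some $e\ge0$, or $R=R_*$, then $|P_b\setminus R|\le q(b)$ for every real $b$.*

*Proof of Lemma 2.*

*Case 1: $b\le0$.* Here $P_b=\Omega\cap\{x+y\le1+b\}$. Its part above height $h$ is a triangle of area $q(b)$, and this triangle is $P_b\setminus R_*$. The set $P_b\setminus R_e$ is obtained from the same triangle by removing its part with $x\ge e$ and adding the part of $P_b$ with $x>e+h$. Both parts have area $\frac12(a+b-e)_+^2$.

*Case 2: $b\ge0$.* The part of $P_b$ with $x\le h$ is $\{0\le x\le h,\ 0\le y\le 1+b-x\}$. It contains $R_0$ and has area $|R_0|+hb$. The part with $x>h$ has area $a^2-\frac12(a-b)_+^2$. Hence $|P_b|=|R_0|+q(b)$, and it suffices to show that

$$
|(P_b\cap R)\setminus R_0|\ \ge\ |R_0\setminus R|.\tag{8}
$$

First let $R=R_e$. The set $R_0\setminus R_e$ is $\{0\le x<e,\ y>h,\ x+y\le1\}$, which has area $\int_0^a\min\{e,\tau\}\,d\tau$.

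At each height $y\in[0,h]$, the horizontal sections of $P_b$, $R_0$ and $R_e$ are intervals starting at $x=0$. The section of $R_e$ is longer than that of $R_0$ by $e$. For each $\tau\in[0,a]$, we choose a height in $[0,h]$ at which the section of $P_b$ is longer than that of $R_0$ by at least $\tau$.

- If $\tau\le b$, take $y=a+\tau\le2a\le h$. The section of $R_0$ has length $h-\tau$, and that of $P_b$ has length at least $h$.
- If $\tau>b$, take $y=a+b-\tau\in[b,a)$. The two sections have lengths $h$ and $h+\tau$.

The map $\tau\mapsto y$ is injective and preserves length. So the left side of (8) is at least $\int_0^a\min\{e,\tau\}\,d\tau$, as required.

Now let $R=R_*$, so that $|R_0\setminus R_*|=a^2/2$. At height $a+\tau$, for $0\le\tau\le a$, the set $(P_b\cap R_*)\setminus R_0$ contains a segment of length $\min\{\tau,b\}$. These segments fill an area of $\frac12a^2-\frac12(a-b)_+^2$. The set also contains the triangle $\{x>h,\ y\ge b,\ x+y\le1\}$, which lies below height $a$ and has area $\frac12(a-b)_+^2$. This proves (8). ∎

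*Proof of Lemma 1.* Scale so that $k=1$. First let $h\ge2/3$, so that $\nu(h)=0$. By Propositions 1 and 2, it suffices to prove

$$
A(S)\le 2+2hL+2a^2(j-1)\tag{9}
$$

for a comb, or a comb with a spur, of length $L$.

For a comb, let $W$ be the union of the strip $[-\ell,0]\times[-h,h]$, the trapezoid $\{0\le x\le h,\ |y|\le1-x\}$, and the mirror image of this trapezoid at the left end of the strip. Then $|W|=2h\ell+2(1-a^2)$.

Take a stop $(x_i,b_i)$, and reflect each of the four quadrants with apex $(x_i,0)$ onto $\Omega$. In each quadrant, $W$ becomes a set $R_e$. The diamond of the stop becomes a subset of $P_{b_i}$ in the two upper quadrants and of $P_{-b_i}$ in the two lower ones. Lemma 2 and (7) give

$$
|B((x_i,b_i))\setminus W|\le 2q(b_i)+2q(-b_i)=2a^2+2h|b_i|.\tag{10}
$$

Adding these $j$ bounds to $|W|$ gives (9).

Appendix A.1 proves (9) for a comb with a spur. Appendix A.2 deduces the range $h<2/3$. ∎

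### 4.2 Near-optimal networks

**Definition 3 (Fishbone).** Let $0<k_1\le k_2$ with $k_1+k_2=2k$. Unless stated otherwise, $k_1=k_2=k$. A *fishbone with $p$ trunks* has stops

$$
(ik_1,\ i'k_2),\qquad 0\le i\le 3p-1,\quad 0\le i'\le\lceil m/k_2\rceil,\quad i+i'\text{ even}.
$$

Its *trunks* are the columns with $i\equiv1\pmod 3$, joined alternately at the top and bottom to form one line. In each row where a trunk has no stop, a *rib* of length $2k_1$ crosses the trunk and joins the two neighboring stops. Each rib is a separate line. Finally, the whole network is projected coordinatewise onto $D$.

```
    |           |
o---+---o       o
    |           |
    o       o---+---o
    |           |
o---+---o       o
    |           |
    o       o---+---o
    |           |
```

*Figure 1: Two trunks of a fishbone. Stops are marked o. The crossings + are not stops.*

**Proposition 3 (Feasibility and cost of a fishbone).** *Let $\rho=\frac{m}{2k_2}+2$. A fishbone with $p$ trunks covers the part of $D$ with $x\le(3p-1)k_1$. It has at most $p\rho$ ribs, at most $3p\rho$ stops, and length at most $4kp\rho$.*

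*Proof of Proposition 3.* Before projection, each $k_1\times k_2$ cell has stops at two opposite corners. The distances from any point of the cell to these stops sum to $2k$, so one of them is at most $k$. Projection preserves connectivity. It increases neither lengths nor distances to points of $D$.

Each trunk has at most $\rho$ ribs and at most $\rho$ stops of its own. Together with its ribs and its link to the next trunk, it has length at most $m+3k_1+2k_1\rho\le 2k_2\rho+2k_1\rho=4k\rho$. ∎

We also use Propositions 4 and 5 of [12]. For $0<d\le2k$ and $n'\le m$, the type-$d$ up-and-down path covers an $n'\times m$ rectangle. Its length is at most $\frac{mn'}{2k-d/2}+3m$, and it has at most $\big(\frac{n'}{2k-d/2}+2\big)\big(\frac md+2\big)$ stops.

**Theorem 2 (Tightness).** *Let $L>0$, $T>1$ and $J\ge1$ satisfy (2) with $N$ in place of $A(S)$. Define $d$ as in the proof of Theorem 1. Then some network covers $D$ with at most $J$ lines, length at most $L+O(m)$, and at most $T+O(m/d)$ stops. The implied constants are absolute.*

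*Proof of Theorem 2.* Place a fishbone with $p=\min\{\lfloor n/(3k)\rfloor,\lfloor s/\rho\rfloor\}$ trunks at the left of $D$, omitting it if $p=0$. It has at most $s\le J-1$ ribs, at most $3s$ stops, and length at most $4ks$. The remaining rectangle has area $N'\le N-3kpm+km$.

If $p=\lfloor n/(3k)\rfloor$, then $N'\le4km$. Otherwise $(p+1)\rho>s$, and so

$$
3kpm>6k^2s-3km-12k^2(p+1)=6k^2s-O(km).
$$

In both cases $N'\le T_0f(d)+O(km)$.

Cover the remaining rectangle by a type-$d$ up-and-down path. Since $2k-d/2\ge k$, this path has length at most $T_0d+O(m)\le L_0+O(m)$ and at most $T_0+O(m/d)$ stops. Join one of its ends to an end of the trunk line. This adds length $O(m)$ and merges the two into one line. ∎

Theorems 1 and 2 together determine the attainable triples $(L,T,J)$ up to boundary terms.

### 4.3 Optimization problem for the RC-CNPG

Let $\alpha,\beta>0$ and $\gamma\ge0$. From now on, implied constants may depend on $k,\alpha,\beta,\gamma$. The costs per unit area of the best up-and-down path and of the fishbone are

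$$
\sigma_P=\min_{0<d\le2k}\frac{\alpha d+\beta}{f(d)}=\frac{2k\alpha+\beta+\sqrt{\beta^2+4k\alpha\beta}}{4k^2},\qquad
\sigma_F=\frac{4k\alpha+3\beta+\gamma}{6k^2}.
$$

The constant $\sigma_P$ is the one found for paths in [6, 13]. Its closed form comes from requiring the quadratic $\sigma d(2k-d/2)-\alpha d-\beta$ to have a positive double root.

**Theorem 3.** *The minimum of $\alpha L+\beta T+\gamma J$ in the RC-CNPG is $N\min\{\sigma_P,\sigma_F\}+O(m)$.*

*Proof of Theorem 3.* Let $\sigma=\min\{\sigma_P,\sigma_F\}$. By Theorem 1, every network satisfies

$$
\begin{aligned}
\alpha L+\beta T+\gamma J&\ge(4k\alpha+3\beta+\gamma)s+\alpha L_0+\beta T_0\\
&\ge\sigma\big(6k^2s+T_0f(L_0/T_0)\big)\ \ge\ \sigma\big(A(S)-2k^2\big).
\end{aligned}\tag{11}
$$

A covering network has $A(S)\ge N$, which gives the lower bound.

The best up-and-down path costs at most $\sigma_PN+O(m)$. A fishbone with $\lceil(n+k_1)/(3k_1)\rceil$ trunks covers $D$. By Proposition 3, it costs at most

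$$
\frac{k^2}{k_1k_2}\,\sigma_FN+O(m).\tag{12}
$$

Taking $k_1=k_2=k$ completes the proof. ∎

**Corollary 1 (When branching pays).** *Branching lowers the asymptotic cost per unit area if and only if*

$$
2k\alpha+3\beta+2\gamma<3\sqrt{\beta^2+4k\alpha\beta}.
$$

*For $\gamma=0$, this condition is $\beta>k\alpha/6$.*

*Proof.* The displayed inequality is $\sigma_F<\sigma_P$. For $\gamma=0$, square both sides. ∎

So when lines carry no fixed charge, branching pays exactly when a stop costs more than a stretch of route one sixth as long as the walking radius.

**Corollary 2 (Price of a single line).** *We always have $\sigma_P\le\frac98\min\{\sigma_P,\sigma_F\}$. Equality holds when $\gamma=0$ and $\beta=4k\alpha/3$.*

*Proof.* Taking $d=4k/3$ gives $\sigma_P\le\frac{3(4k\alpha+3\beta)}{16k^2}\le\frac98\sigma_F$. At the stated prices, $\sigma_P=\frac{3\alpha}{2k}$ and $\sigma_F=\frac{4\alpha}{3k}$. ∎

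**Corollary 3 (Minimum stop count).** *Let $n\to\infty$ with $k$ fixed. Covering networks with $(1+o(1))\frac{N}{2k^2}$ stops have length at least $(1-o(1))\frac{2N}{3k}$, and the fishbone attains this. For a single line, the corresponding optimal length is $(1+o(1))\frac Nk$.*

*Proof.* The lower bound is (5) with $h=2k/3$, and Proposition 3 matches it. For a single line, (1) forces $f(L/(T-1))\to2k^2$, so $L\ge(2k-o(1))T$. The type-$2k$ up-and-down path matches this bound. ∎

The gain comes entirely from junctions that are not stops. If the lines can be connected using only junctions at stops, they can be glued at the marked points in the proof of Theorem 1. Every piece then has two stops, and (1) holds for every $J$.

## 5 Analysis of the C-CNPG and D-CNPG

We now require stops to be at intersections. For integer $k$, the fishbone already lies on the grid.

### 5.1 Integer coverage radius

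**Theorem 4.** *If $\sigma_F\le\sigma_P$, the minimum cost in the C-CNPG is $\sigma_FN+O(m)$. If $\sigma_P\le\sigma_F$ and the value of $d$ attaining $\sigma_P$ is an even integer, the minimum cost is $\sigma_PN+O(m)$.*

*Proof of Theorem 4.* The RC-CNPG is a relaxation of the C-CNPG, so (11) applies. The fishbone with $k_1=k_2=k$ has integer stops and follows grid edges. So does the type-$d$ up-and-down path for even $d$. ∎

### 5.2 Half-integer coverage radius

Here a feasible stop set may leave small holes inside blocks. Appendix B shows that these holes have total area at most $T/2$, which leads to the following result.

**Theorem 5.** *If $\sigma_F\le\sigma_P$, the fishbone with $k_1=k-\frac12$ and $k_2=k+\frac12$ solves the D-CNPG within a factor $1+\frac{10}{4k^2-1}+O(1/n)$.*

### 5.3 Summary of results

| Setting | Range | Result |
|---|---|---|
| RC-CNPG | all $(L,T,J)$ | constraint (2), exact up to boundary terms |
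| RC-CNPG | all linear costs | optimum $N\min\{\sigma_P,\sigma_F\}+O(m)$ |
| C-CNPG | $\sigma_F\le\sigma_P$ | optimum $\sigma_FN+O(m)$ |
| D-CNPG | $\sigma_F\le\sigma_P$ | ratio $1+\frac{10}{4k^2-1}+O(1/n)$ |

*Table 2: Summary of results.*

## 6 Conclusion

Allowing a covering route to branch changes the trade-off between length and stop count in a simple way. Up to a length of $2k/3$ per stop, the up-and-down path is asymptotically optimal even among all connected networks. Beyond that value, part of the region should be served by a fishbone. The fishbone's share grows until the supply of lines runs out or it fills the region.

These statements are asymptotically exact when stops may be placed anywhere. With stops at intersections, we have proved exactness only in the cases of Theorem 4, and Theorem 5 leaves a relative gap of order $k^{-2}$. The corresponding question for average rather than maximum walking distance also remains open.

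## Appendix A: Remaining Proofs for Section 4

Throughout this appendix, $k=1$ and $a=1-h$.

### A.1 Proof of Lemma 1 for a comb with a spur

Let $h\ge2/3$, and let $U=(0,u)$ and $V=(c,t)$ be as in Definition 2. Put

$$
\Lambda=B(U)\cup\big([-h,h]\times[0,u]\big),\qquad Z=B(V)\cap\{x\ge0,\ y\le t\},\qquad Y=Z\setminus\big([0,h]\times[0,t]\big).
$$

We adapt the lower right end of the set $W$ to the position of $V$.

**Lemma 3.** *There is a set $E$, the reflection in the $x$-axis of $R_*$ or of some $R_e$, such that*

$$
|E\cup Y|\le|R_0|+q(c)=\tfrac12+\tfrac12a^2+hc-\tfrac12(a-c)_+^2 .\tag{13}
$$

*Proof of Lemma 3.*

*Case 1: $c\le t$ or $c+t\ge2h$.* Let $E$ be the reflection of $R_0$. A point of $Z$ with $x\le h$ and $y\le0$ satisfies $|x-c|+t-y\le1$. Hence

$$
x-y\le1+\min\{c-t,\ 2x-c-t\}\le1,
$$

so the point lies in $E$. Thus $Y\setminus E\subseteq Z\cap\{x>h\}$. The last set is congruent to $P_c\cap\{y>h\}$, which equals $P_c\setminus R_1$ up to a null set. By Lemma 2, its area is at most $q(c)$.

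*Case 2: $t<c\le h$.* Let $E$ be the reflection of $R_{c-t}$. Then $E\cup Y$ is contained in the union of four sets:

- the rectangle $[0,c-t]\times[-h,0]$, of area $h(c-t)$;
- the triangle $\{x\ge c-t,\ y\le0,\ x-y\le1+c-t\}$, of area $\frac12$;
- the set $\{0\le y\le t,\ h\le x\le c+1-t+y\}$, of area $t(c+a)-\frac12t^2$;
- the part of $B(V)$ with $0\le x\le c-t$ and $y<-h$.

The last set has area

$$
\int_t^c(a-t-\tau)_+\,d\tau\le\int_t^c(a-\tau)_+\,d\tau\le\tfrac12(a-t)^2-\tfrac12(a-c)_+^2 .
$$

The four bounds sum to the right side of (13) plus $t(c-h)$, and $t(c-h)\le0$.

*Case 3: $c>h$ and $c+t<2h$.* Let $E$ be the reflection of $R_*$. Its triangular part has vertices $(h,0)$, $(h,-a)$ and $(1,0)$. All three lie in $B(V)$, because $t<c$ and $c+t<2h\le 2$. Hence $E\cup Y$ is contained in the union of three sets:

- the square $[0,h]\times[-h,0]$, of area $h^2$;
- the set $Z\cap\{x\ge h\}$, of area $1-\frac12(1+h-c)^2$;
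- the set $B(V)\cap\{x<h,\ y<-h\}$, of area $\frac12(1-c-t)_+^2\le\frac12(1-c)^2$.

The three bounds sum to $\frac12+\frac12a^2+hc$. This is the right side of (13), since $c>a$. ∎

Let $W'$ be the union of $W\cap\{x\le0\}$, $R_0$, $E$ and $Y$. By Lemma 3,

$$
|W'|\le2h\ell+2(1-a^2)+q(c).\tag{14}
$$

Consider a stop $(x_i,b_i)$ other than $V$. In each quadrant with apex $(x_i,0)$, the set $W'$ contains a reflected copy of some $R_e$ or of $R_*$. For the lower right quadrant in Case 3, note that a rectangle $[0,e]\times[0,h]$ followed by the translate $R_*+(e,0)$ contains $R_*$. So (10) holds with $W'$ in place of $W$.

For the stop $U$, the bound (10) holds even with $\Lambda$ in place of $B(U)$, because $P_u$ includes the rectangle $[0,h]\times[0,u]$.

Let $X$ be the union of $W'$, $\Lambda$ and the diamonds of all stops other than $V$. It remains to bound $|B(V)\setminus X|$. We use the four quadrants with apex $(0,t)$, and apply Lemma 2 with the two coordinates exchanged.

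- In the lower right quadrant, $B(V)$ coincides with $Z\subseteq Y\cup\Lambda$. It contributes nothing.
- In each upper quadrant, $\Lambda$ contains a copy of $R_{u-t}$. The right quadrant contributes at most $q(c)$, and the left at most $q(-c)$.
- In the lower left quadrant, the copy of $R_t$ is the union of $[-h,0]\times[0,t]$ and $\{x\le0,\ -h\le y\le0,\ |x|+|y|\le1\}$. The first set lies in $\Lambda$. A point of the second lies in the strip if $x\ge-\ell$, and in the diamond of the root otherwise. So this quadrant contributes at most $q(-c)$.

Adding these contributions and the $j-1$ bounds (10) to (14), we obtain

$$
A(S)\le2h\ell+2(1-a^2)+\sum_i\big(2a^2+2h|b_i|\big)+2q(c)+2q(-c).
$$

By (7), the right side equals $2+2hL+2a^2(j-1)$. This proves (9). ∎

### A.2 Proof of Lemma 1 for $h<2/3$

For $0\le h\le2/3$, inequality (4) reads $A(S)\le\psi(h)$, where

$$
\psi(h)=2j+2h(L-j)+(4-j)h^2 .
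$$

It holds trivially at $h=0$, and it has been proved at $h=2/3$.

*Case 1: $j\ge4$.* The function $\psi$ is concave, so the inequality holds on the whole interval.

For the other cases we need the overlap of two diamonds. Suppose their centers differ by $(x,y)$, and put $\xi=x+y$ and $\eta=x-y$. Then the distance between the centers is $\max\{|\xi|,|\eta|\}$, and the diamonds overlap in area

$$
\tfrac12(2-|\xi|)_+(2-|\eta|)_+.\tag{15}
$$

*Case 2: $j=2$.* By (15), $A(S)\le4-\frac12(2-L)_+^2\le\psi(h)$.

*Case 3: $j=3$.* Let $d_1\le d_2\le d_3$ be the three pairwise distances. A shortest network joins the stops through their coordinatewise median, so we may assume $2L=d_1+d_2+d_3$. Put $w=3-L$, so that $\psi(h)=6-2hw+h^2$.

If $w\le0$, then $\psi(h)\ge6$. If $w\ge2/3$, then $\psi$ decreases on $[0,2/3]$, and the case $h=2/3$ suffices. So assume $0<w<2/3$. Since $\psi(h)\ge6-w^2$, it is enough to show $A(S)\le6-w^2$.

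The pairs at distances $d_1$ and $d_2$ share a stop. If their overlaps are $o_1$ and $o_2$, then $A(S)\le6-o_1-o_2$. Put $\delta_i=2-d_i$, so that $\delta_1\ge\delta_2\ge\delta_3$ and $\delta_1+\delta_2+\delta_3=2w$.

If $\delta_3\le0$, then $(\delta_1)_++(\delta_2)_+\ge2w$. By (15), $o_1+o_2\ge\frac12(\delta_1)_+^2+\frac12(\delta_2)_+^2\ge w^2$.

Suppose now that $\delta_3>0$. Let $(\xi_i,\eta_i)$, $i=1,2$, be the offsets of the other two stops from the shared one. Put $\mu_i=\min\{|\xi_i|,|\eta_i|\}\le d_i$. By symmetry we may assume $d_3=|\xi_1-\xi_2|$. Since $|\xi_1|,|\xi_2|\le d_3$, we have $\xi_1\xi_2\le0$. Therefore $\mu_1+\mu_2\le|\xi_1|+|\xi_2|=d_3$. By (15),

$$
2(o_1+o_2)=(\delta_1-\delta_2)(2-\mu_1)+\delta_2(4-\mu_1-\mu_2)\ge(\delta_1-\delta_2)\delta_1+\delta_2(2+\delta_3).
$$

Finally, $2\ge3w\ge\delta_1+\delta_2+2\delta_3$. Hence

$$
2(o_1+o_2)\ge\delta_1^2+\delta_2^2+3\delta_2\delta_3\ge\delta_1^2+(\delta_2+\delta_3)^2\ge2w^2.\qquad∎
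$$

## Appendix B: Proof of Theorem 5

Let $S$ be the stop set of a feasible network for the D-CNPG. We first show that $A(S)\ge N-T/2$.

Every point of $D_{int}$ is within $k-\frac12$ of a stop. So in each unit square of $D$, all points within $\frac12$ of a corner are covered. What remains is a diamond of radius $\frac12$ and area $\frac12$ about the center of the square. This diamond is also covered if the center is within $k-\frac12$ of a stop. Call the square *bad* otherwise, and let $H$ be the number of bad squares.

The distance from a center to an integer point is an integer. So the center $z_0$ of a bad square is at least $k+\frac12$ from every stop. If $z$ is a corner of this square and $F$ is a stop nearest to $z$, then $\|F-z_0\|_1\ge\|F-z\|_1+\|z-z_0\|_1$. This forces $F$ into the open quadrant at $z_0$ that contains $z$. The four corners therefore have four different nearest stops.

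Take a shortest-path forest of the grid rooted at the stops. Add a vertex inside each bad square and join it to the four corners. Now contract each tree of the forest to a point. The result is a simple planar bipartite graph with $T+H$ vertices and $4H$ edges. Hence $4H\le2(T+H)$, so $H\le T$ and $A(S)\ge N-T/2$.

Let $C$ be the cost of the network. By (11) and the bound $T\le C/\beta$,

$$
C\Big(1+\frac{\sigma_F}{2\beta}\Big)\ge\sigma_F\,(N-2k^2).
$$

By the calculation in Corollary 1, $\sigma_F\le\sigma_P$ implies $k\alpha\le6\beta$. Taking $d=2k/3$ in the definition of $\sigma_P$ then gives

$$
\sigma_F\le\sigma_P\le\frac{2k\alpha/3+\beta}{10k^2/9}\le\frac{9\beta}{2k^2}.
$$

Thus $C\ge\frac{4k^2}{4k^2+9}\,\sigma_F(N-2k^2)$.

The fishbone with $k_1=k-\frac12$ and $k_2=k+\frac12$ lies on the grid and covers $D$. By (12), it costs at most $\frac{4k^2}{4k^2-1}\,\sigma_FN+O(m)$. The ratio of the two bounds is $\frac{4k^2+9}{4k^2-1}+O(1/n)$. ∎
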